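# Unavoidable Rates for Regression and Autoregression Under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function of known Hölder smoothness $s$ is estimated on the unit cube of $\mathbb R^d$ from a stationary sequence with $\alpha(k)=O(k^{-p})$, for any $p>0$. The responses are bounded and the design density is bounded above and below. Nothing is assumed about joint densities. We characterize the pointwise almost sure rates that dependence can impose on every estimator. In particular, the rate exponent can be forced down to $s/\{\kappa s+d+(d-D)/p\}$, with $\kappa=\max(2,1+1/p)$, throughout a Borel set if and only if that set has Hausdorff dimension at most $D$. Autoregression, meaning regression with martingale difference errors, obeys a different law: the exponent for independent data can be guaranteed at every point if and only if $p\ge d/(2s)$. For $p\ne1$ we also find the minimax rate in probability in $L_q(\mu)$, for every probability measure $\mu$ and $1\le q<\infty$. One estimator, which does not use $p$, attains all these rates.

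*Keywords.* Nonparametric regression, autoregression, strong mixing, Hausdorff dimension, minimax rates.
*AMS subject classifications.* Primary 62G08, 62G20; Secondary 60E15, 28A78.

## 1. Introduction

This paper asks how much, and at which points, dependence slows down nonparametric regression. Let $\{(X_t,Y_t)\}$ be stationary, with $X_t\in S=[0,1)^d$, and let $r(x)=\mathbb E(Y_0\mid X_0=x)$ have smoothness $s$. For independent data the optimal rate is $n^{-s/(2s+d)}$ (Stone, 1982). Work on mixing data, such as Robinson (1983), Truong and Stone (1992) and Hansen (2008), recovers the independent behavior under conditions on the joint densities of $(X_0,X_k)$.

Kim and Kim (2002) imposed no such condition. For $s=1$ and $\alpha(k)=O(k^{-p})$ with $p>1$, they bounded the error of the kernel estimator at a point by $O_p(n^{-1/[2+d(1+1/p)]})$. They took this as evidence that dependence slows convergence and enlarges the bandwidth. Johannes and Subba Rao (2007) give related bounds, including $p\le1$.

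Integrated errors behave differently. In density estimation, summable $\alpha$-mixing coefficients preserve the independent $L_2$ rate (Rio, 2017, Chapter 1), and $\sum k^{q-2}\beta(k)<\infty$ preserves the $L_q$ rate for $q\ge2$ (Viennet, 1997). For slower mixing see Dedecker and Merlevède (2017) and Deb and Mukherjee (2024). These bounds leave open whether the pointwise loss is due to the estimator or to the problem, and at how many points it can occur.

We show, for bounded responses and a design density bounded above and below, that the pointwise and integrated results are the two ends of a scale indexed by Hausdorff dimension. The exponent of Kim and Kim can be imposed on every estimator, but only on sets of dimension zero. We determine the whole scale, also when the mixing coefficients are not summable.

The upper bounds are attained by a local choice of bandwidth. Divide $S$ into half-open dyadic cubes of side $2^{-j}$, called cubes of level $j$. On each of them let $\hat r_{n,j}$ be the least squares polynomial of degree at most $\ell=\lceil s\rceil-1$, truncated to $[-1,1]$, and let it be zero if the fit is not unique. Put

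$$\hat r_n(x)=\hat r_{n,\hat\jmath(x)}(x),\tag{1.1}$$

where $\hat\jmath(x)$ is the largest $j\le\lceil\log_2n\rceil$ such that

$$|\hat r_{n,i}(x)-\hat r_{n,i-1}(x)|\le B2^{-is}\quad\text{for all }1\le i\le j .$$

This is a comparison rule in the manner of Lepski (1990), with the bias known and the stochastic error unknown. Schmidt-Hieber (2013) uses a related truncation of wavelet coefficients.

Kim and Kim set autoregression aside, expecting that it would need separate treatment (their Remark 2.2). We include it and confirm that its rates are different. Section 2 states and discusses the results, and Section 3 proves them.

## 2. Theoretical Results

For a strictly stationary sequence indexed by $\mathbb Z$, let

$$\alpha(k)=\sup|P(E\cap F)-P(E)P(F)|,$$

where $E$ depends on times $t\le0$ and $F$ on times $t\ge k$. Fix $s,p>0$, $L\ge1$, $0<f_0\le1/2$, $f_1\ge3/2$ and $A\ge2^p$. We use the following assumptions on $\{(X_t,Y_t)\}$.

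(A1) $X_0$ takes values in $S$ and has a density with $f_0\le f\le f_1$ there.

(A2) $|Y_0|\le1$.

(A3) The partial derivatives of $r$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

(A4) $\alpha(k)\le Ak^{-p}$ for $k\ge1$.

(A5) $\mathbb E\{Y_t\mid X_t,(X_i,Y_i)_{i<t}\}=r(X_t)$.

Let $\mathcal P$ be the class of processes satisfying (A1)–(A4), and let $\mathcal P_{AR}$ be the subclass that also satisfies (A5). Condition (A5) holds when $\{X_t\}$ is a Markov chain and $Y_t$ is a coordinate of $X_{t+1}$. Our lower bounds for $\mathcal P_{AR}$ use only processes of this form.

The constant $B$ in (1.1) is any sufficiently large number depending on $d,s,L,f_0,f_1$. Thus $\hat r_n$ uses neither the mixing rate nor (A5).

Each theorem below holds for both classes, with

$$\kappa=\begin{cases}\max(2,\,1+1/p)&\text{for }\mathcal P,\\ 0&\text{for }\mathcal P_{AR},\end{cases}\qquad b=\kappa s+d+\frac dp,$$

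and

$$\gamma(D)=\frac{s}{\max\{2s+d,\ b-D/p\}},\qquad 0\le D\le d .$$

An estimator $T=(T_n)$ is a sequence of jointly measurable functions of $x$ and the first $n$ pairs. Its exponent at $x$ is

$$e_T(x)=\liminf_{n\to\infty}\frac{-\log|T_n(x)-r(x)|}{\log n}.$$

Hausdorff dimension is denoted by $\dim$. The first result limits the size of the set of slow points.

**Theorem 2.1.** *Let $p>0$. For every process in the class, almost surely, $e_{\hat r}(x)\ge\gamma(0)$ for all $x\in S$, and*

$$\dim\{x:e_{\hat r}(x)<\gamma(D)\}\le D\quad\text{for all }D\in[0,d].$$

The main result says that these are the only limits on what dependence can do. A prior is a measurable family $(P_\omega)$ of processes in the class together with a distribution for $\omega$. Call a Borel function $\Gamma:S\to\mathbb R$ *unavoidable* if there is a prior such that, for every estimator $T$ and every $x\in S$,

$$e_T(x)\le\Gamma(x)\quad\text{with probability one over $\omega$ and the data.}$$

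The process is drawn once and does not change with $n$.

**Theorem 2.2.** *Let $p>0$. A Borel function $\Gamma$ is unavoidable if and only if*

$$\Gamma\ge\gamma(0)\quad\text{and}\quad\dim\{x:\Gamma(x)<\gamma(D)\}\le D\ \text{ for all }D\in[0,d].\tag{2.1}$$

*Moreover, for every estimator $T$ there is a process in the class under which, almost surely,*

$$\dim\{x:e_T(x)\le\gamma(D)\}\ge D\quad\text{for all }D\in[0,d].$$

We next give minimax rates up to constants. For a probability measure $\mu$ on $S$, let $\mu_j(y)$ be the largest $\mu$-mass of a union of at most $y$ cubes of level $j$. In particular $\mu_j(y)=0$ for $y<1$. Put

$$\Psi_n=\Big\{\sum_{j\ge0}2^{-jsq}\,\mu_j\big((2^{jb}/n)^p\big)\Big\}^{1/q},\qquad\psi_n=n^{-s/(2s+d)}+\Psi_n .$$

**Theorem 2.3.** *Let $p\ne1$ and $1\le q<\infty$. There is $c>0$, and for each $\eta>0$ there is $C$, such that for all $n\ge2$ and all $\mu$,*

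$$\sup_PP\big(\|\hat r_n-r\|_{L_q(\mu)}>C\psi_n\big)\le\eta,\qquad\inf_{T}\sup_PP\big(\|T_n-r\|_{L_q(\mu)}\ge c\psi_n\big)\ge\tfrac12 ,$$

*where $P$ ranges over the class. For the class $\mathcal P$ the same holds for the supremum norm on $S$, with $\psi_n=n^{-s/b}$.*

The method also locates the consistency threshold of the ordinary kernel estimator.

**Corollary 2.1.** *Let $r_n$ be the Nadaraya–Watson estimator with bandwidth $n^{-\theta}$, $0<\theta<1/d$, and a continuous, compactly supported kernel $K\ge0$ with $K(0)>0$. If $p>\theta d/(1-\theta d)$, then $\sup_S|r_n-r|\to0$ almost surely for every process in $\mathcal P$. If $p<\theta d/(1-\theta d)$, then for some process in $\mathcal P_{AR}$ and some $x$, the denominator of $r_n(x)$ vanishes with probability tending to one.*

**Remark 2.1.** In $\mathcal P$, the exponent $\gamma(D)$ can be imposed throughout a Borel set $E$ exactly when $\dim E\le D$. For $s=1$ and $p>1$, $\gamma(0)$ is the exponent of Kim and Kim. By Theorem 2.3 their rate is minimax both at a point and uniformly, with no logarithmic factor.

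For $p\ge1$ the independent exponent is attained at Lebesgue almost every point. For $p<1$ it can be lost everywhere, and $\gamma(d)=s/\{s(1+1/p)+d\}$ replaces it.

For $d=1$ and $\theta=1/2$, Corollary 2.1 requires $p>1$. In the Lipschitz case Kim and Kim require $p>18$, although they allow unbounded responses and kernels of unbounded support.

**Remark 2.2.** In $\mathcal P_{AR}$, the independent exponent can be guaranteed at every point if and only if $p\ge d/(2s)$. Otherwise the slower points form a set of dimension at most $d-2sp$, and this bound is sharp. They therefore have Lebesgue measure zero however small $p$ is. The reason for the difference is that under (A5) a repeated visit to a cube brings a fresh error, so the only harm comes from visiting cubes too rarely. In $\mathcal P$ the errors can repeat as well.

**Remark 2.3.** Suppose $\mu_j(y)\asymp\min(1,y2^{-jD})$ for $y\ge1$. This covers a point mass, Lebesgue measure and Ahlfors regular measures of dimension $D$. With $q^*=(pb-D)/s$, summing geometric series gives

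$$\Psi_n\asymp\begin{cases}n^{-s/(b-D/p)},&q<q^*\text{ or }D=0,\\ (n^{-p}\log n)^{1/q},&q=q^*\text{ and }D>0,\\ n^{-(s+D/q)/b},&q>q^*.\end{cases}$$

Hence, for Lebesgue measure and $p\ne1$, the independent $L_q$ rate holds over $\mathcal P$ if and only if $p>\max\{1,\,qs/(2s+d)\}$.

**Remark 2.4.** The processes in the lower bounds are built from Metropolis independence samplers. They satisfy (A4) with $\beta$ in place of $\alpha$, so the theorems are unchanged under $\beta$-mixing. They repeat values, so they do not conflict with results that assume bounded joint densities. We do not treat unknown $s$, unbounded responses, or the logarithmic factors at $p=1$.

## 3. Proofs

The letters $C,c$ denote positive constants that depend only on the fixed parameters. Our main tool is a maximal inequality for all cells of a partition at once. The usual Fuk–Nagaev inequality (Rio, 2017, Chapter 6) has a remainder of order $n\lambda^{-1-p}$ for each cell. Here that remainder appears only once.

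**Proposition 3.1.** *Let $\xi_t=(\xi_{t,a})_a$ be a strictly stationary sequence of vectors of any finite dimension, satisfying (A4) with $p\ne1$. Assume $\sum_a|\xi_{t,a}|\le1$ and $\mathbb E|\xi_{t,a}|\le v$ for all $a$. Put $W_a(t)=\sum_{u=1}^t(\xi_{u,a}-\mathbb E\xi_{u,a})$. Then for $n\ge1$ and $\lambda>0$,*

$$\sum_aP\Big(\max_{t\le n}|W_a(t)|>\lambda\Big)\le Cn\lambda^{-1-p}\Big(1+\frac{nv}\lambda\Big)^{(p-1)_+},\tag{3.1}$$

*where $C$ depends only on $A$ and $p$.*

We use the covariance inequality of Dehling and Philipp (1982). It states that bounded Hilbert space valued variables $U,V$, whose $\sigma$-fields have mixing coefficient $\alpha$, satisfy $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$ with an absolute constant. Separating real and imaginary parts and changing the signs of coordinates gives, for complex vectors,

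$$\sum_a|\mathbb EU_aV_a-\mathbb EU_a\mathbb EV_a|\le C\alpha M\quad\text{if }\sum_a|U_a|^2\le M\text{ and }\sum_a|V_a|^2\le M.\tag{3.2}$$

We also need a deterministic lemma. It adapts the two-increment method in Billingsley (1968, Section 12) so that the two increments are separated in time.

**Lemma 3.1.** *Let $|x_t|\le2$ for $t\in\mathbb Z$, with $x_t=0$ outside $(0,2^J]$. For $k_0\le k<J$, call the block $(l2^k,(l+1)2^k]$ heavy if its sum exceeds $u_k>0$ in absolute value, and light otherwise. Suppose that no two heavy blocks of the same level have indices $l$ differing by $2,3,4$ or $5$. Then*

$$\max_t|x_1+\dots+x_t|\le6\cdot2^{k_0}+7\sum_ku_k .$$

*Proof.* Let $F_k$ be the largest absolute sum over one block or two consecutive blocks of level $k$. Among four consecutive blocks at most two are heavy, and these are adjacent. Hence $F_{k+1}\le F_k+4u_k$, and the total sum is at most $4\cdot2^{k_0}+4\sum u_k$ in absolute value.

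For $k<J$, call a multiple of $2^k$ calm at level $k$ if one of its two adjacent blocks is light. Call every multiple of $2^J$ calm at level $J$. Of two consecutive multiples of $2^k$ at least one is calm, since three consecutive blocks cannot all be heavy.

If $z$ is calm at level $k<J$, the three nearest blocks on one side of $z$ are all light. Otherwise there would be a heavy block on each side, and by hypothesis both would be adjacent to $z$. The endpoints of these three light blocks include two consecutive multiples of $2^{k+1}$. We can therefore move from $z$ to a calm point of level $k+1$ while changing the partial sum by at most $3u_k$.

Every $t$ is within $2^{k_0}$ of a calm point of level $k_0$. At level $J$ the partial sum is zero or the total sum. Adding the bounds proves the lemma. □

**Proof of Proposition 3.1.** By monotonicity we may take $n$ and $\lambda$ to be integer powers of two. Call a nonnegative family $\delta_a(\lambda)$ *small* if it does not depend on $n$ and $\sum_a\delta_a(\lambda)\le C\lambda^{-1-p}$. We consider bounds of the form

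$$P(|W_a(n)|>\lambda)\le C(n\sigma_a^2/\lambda^2)^R+n\delta_a(\lambda),\qquad\delta\text{ small}.\tag{3.3}$$

For $\lambda<64$, Markov's inequality gives (3.3), even for the maximum over $t\le n$, with $\delta_a(\lambda)=2\mathbb E|\xi_{0,a}|/\lambda$.

Put $c_a(k)=|\mathrm{Cov}(\xi_{0,a},\xi_{k,a})|$. Then $c_a(k)\le v$, and $\sum_ac_a(k)\le C(1+k)^{-p}$ by (3.2).

*Step 1: a first bound for $p>1$.* Let $\sigma_a^2=2\sum_{k\ge0}c_a(k)$. Chebyshev's inequality gives (3.3) with $R=1$.

If $\sigma_a^2>y\ge8v$ and $m=\lfloor y/(4v)\rfloor$, then $\sum_{k\ge m}c_a(k)>y/4$. Therefore

$$\#\{a:\sigma_a^2>y\}\le Cm^{1-p}/y\le Cv^{p-1}y^{-p}.$$

The final bound also holds for $y<8v$, because $\sum_a\sigma_a^2\le C$. Integration gives, for $R>p$,

$$\sum_a\min\{1,(n\sigma_a^2/\lambda^2)^R\}\le Cv^{p-1}(n/\lambda^2)^p=Cn\lambda^{-1-p}(nv/\lambda)^{p-1}.\tag{3.4}$$

*Step 2: a first bound for $p<1$.* We prove (3.3) with $\sigma_a=0$. The idea is to apply a doubling recursion, of the kind used by Ibragimov (1975) for variances, to characteristic functions. Fix $0<\tau\le1$ and put

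$$U_a(I)=\exp\Big(i\tau\sum_{t\in I}\xi_{t,a}\Big),\qquad\Delta_a(m)=\mathrm{Var}\,U_a(0,m]=1-|\mathbb Ee^{i\tau W_a(m)}|^2 .$$

Let $m_0$ be the power of two in $[1/\tau,2/\tau)$. For $m\le m_0$,

$$\Delta_a(m)/m\le2\tau^2\sum_{k<m_0}c_a(k),$$

and the sum of the right side over $a$ is at most $C\tau^{1+p}$.

Now let $m=2^km_0$ and $g=2^{\lfloor k/2\rfloor}m_0$. Write $U_a=U_a(0,m]$, $V_a=U_a(m+g,2m+g]$ and $\chi_a(k)=|\mathbb EU_aV_a-\mathbb EU_a\mathbb EV_a|$. Since $\sum_a|1-U_a(I)|^2\le2\tau|I|$, applying (3.2) to $1-U_a$ and $1-V_a$ gives

$$\sum_a\chi_a(k)/m\le C\tau g^{-p}\le C\tau^{1+p}2^{-kp/2}.$$

Moreover,

$$\mathrm{Var}(U_aV_a)\le1-|\mathbb EU_a|^2|\mathbb EV_a|^2+2\chi_a(k)\le2\Delta_a(m)+2\chi_a(k).$$

The standard deviation of a product of variables of modulus one is at most the sum of their standard deviations. Since $U_a(0,2m]=U_aV_a\,U_a(m,m+g]\,\overline{U_a(2m,2m+g]}$, we get

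$$\Delta_a(2m)^{1/2}\le\{2\Delta_a(m)+2\chi_a(k)\}^{1/2}+2\Delta_a(g)^{1/2}.$$

Thus $y_k=\max_{0\le l\le k}\Delta_a(2^lm_0)/(2^lm_0)$ satisfies

$$y_{k+1}\le(1+2^{1/2-k/4})^2\{y_k+\chi_a(k)/m\}.$$

The product of these factors converges. It follows that $\theta_a(\tau)=\sup_{J\ge0}2^{-J}\Delta_a(2^J)$ satisfies $\sum_a\theta_a(\tau)\le C\tau^{1+p}$.

The convex function $H(x)=\sqrt{1+x^2}-1$ is at most $C\int_0^1(1-\cos ux)u^{-2}du$, since both are of order $\min(x^2,|x|)$. If $W'$ is an independent copy of $W_a(n)$, then $\Delta_a(n)=\mathbb E\{1-\cos\tau(W_a(n)-W')\}$. By the inequalities of Markov and Jensen, for $\lambda\ge1$,

$$P(|W_a(n)|>\lambda)\le C\,\mathbb EH\Big(\frac{W_a(n)-W'}\lambda\Big)\le n\cdot\frac C\lambda\int_0^{1/\lambda}\theta_a(\tau)\frac{d\tau}{\tau^2}.$$

The coefficient of $n$ is a small family.

*Step 3: improving the bound.* We show that (3.3) with exponent $R\ge1$ implies (3.3) with exponent $2R$ for the maximum over $t\le n$. Let $\lambda=2^{k_0}\ge1$ and $n=2^J$. We may assume $J>k_0$, since otherwise the maximum is at most $2\lambda$.

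For $k_0\le k<J$, put $l_k=\min(k-k_0+1,J-k)$, and let $u_k$ be the power of two in $[\lambda l_k^{-2},2\lambda l_k^{-2})$. Then $u_k\le\lambda$ and $\sum u_k<7\lambda$.

Consider the events that a block of length $2^k$ has centered sum larger than $u$ in absolute value in coordinate $a$. Let $\chi_a'(k,u)$ be the sum of the absolute covariances of two such events at index differences $2,3,4,5$. In any block, at most $2^{k+1}/u$ coordinates have such a sum. So (3.2) gives $\sum_a\chi'_a(k,u)\le C2^{k(1-p)}/u$. By Lemma 3.1 and stationarity,

$$P\Big(\max_{t\le n}|W_a(t)|>64\lambda\Big)\le\sum_{k=k_0}^{J-1}\frac n{2^k}\Big\{4P(|W_a(2^k)|>u_k)^2+\chi'_a(k,u_k)\Big\}.\tag{3.5}$$

Define

$$\delta_a'(\lambda)=\sum_{k\ge k_0}\sum_u2^{-k}\chi_a'(k,u),\qquad\bar\delta_a(\lambda)=\sum_{l\ge0}2^{-l(2+p)}\delta_a(2^{-l}\lambda),$$

where $u$ runs over the powers of two in $[\lambda(k-k_0+1)^{-2},\lambda]$. Both families are small. The covariance terms in (3.5) total at most $n\delta'_a(\lambda)$.

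With $l=J-k$ we have $\lambda/u_k\le l^2$, so (3.3) gives

$$P(|W_a(2^k)|>u_k)\le C2^{-l}l^{4R+4+2p}\{(n\sigma_a^2/\lambda^2)^R+n\bar\delta_a(\lambda)\}.$$

Hence (3.5) is at most

$$C(n\sigma_a^2/\lambda^2)^{2R}+C\{n\bar\delta_a(\lambda)\}^2+n\delta_a'(\lambda).$$

A probability is at most one, so the square on $n\bar\delta_a(\lambda)$ can be dropped. This proves the claim.

Apply Step 3 at least once, and until $R>p$. Summing over $a$, with (3.4) when $p>1$, proves (3.1). □

We now turn to the estimator. A dyadic cube $Q$ has side $h_Q$ and lower corner $x_Q$. Let $z$ be the vector of monomials of degree at most $\ell$, and put

$$z_Q(x)=z\big((x-x_Q)/h_Q\big)1_Q(x),\qquad\varepsilon_t=Y_t-r(X_t).$$

Given $N=2^J$, call $Q$ *good* if, entrywise and for all $t\le N$,

$$\Big|\sum_{i=1}^t\{z_Qz_Q^\top(X_i)-\mathbb Ez_Qz_Q^\top(X_i)\}\Big|\le c_0Nh_Q^d,\tag{3.6}$$

$$\Big|\sum_{i=1}^tz_Q(X_i)\varepsilon_i\Big|\le Nh_Q^{d+s}.\tag{3.7}$$

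Here $c_0$ is a small constant. For $\mathcal P$, call $Q$ *bad* if it is not good. For $\mathcal P_{AR}$, call it *bad* if (3.6) fails and *noisy* if only (3.7) fails. Let $\mathcal N_{J,j}$ be the number of bad cubes of level $j$.

**Lemma 3.2.** *For $N/2<n\le N$ and $x\in S$,*

$$|\hat r_n(x)-r(x)|\le Cn^{-s}+C\max\{h_Q^s:x\in Q,\ Q\text{ not good}\},\tag{3.8}$$

*where an empty maximum is zero. If $p\ne1$, then*

$$\mathbb E\mathcal N_{J,j}\le C(2^{jb}/N)^p.\tag{3.9}$$

*For $\mathcal P_{AR}$,*

$$P(Q\text{ is noisy})\le C\exp(-cNh_Q^{2s+d}).\tag{3.10}$$

*Proof.* By (A1) and (3.6), with $c_0$ small, the Gram matrix of a good cube has smallest eigenvalue at least $cNh_Q^d$, and the cube contains at most $CNh_Q^d$ observations. On $Q$, the function $r$ is within $Ch_Q^s$ of its Taylor polynomial. The least squares formula and (3.7) then give $|\hat r_{n,j}-r|\le C_02^{-js}$ on every good cube of level $j$. Take $C_0\ge2$, so that this always holds at level $0$, and take $B\ge(1+2^s)C_0$.

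Let $j^*\le J$ be the largest integer such that the cubes of levels $1,\dots,j^*$ containing $x$ are good. Then $\hat\jmath(x)\ge j^*$, and

$$|\hat r_n(x)-r(x)|\le C_02^{-j^*s}+B\sum_{i>j^*}2^{-is}.$$

This proves (3.8).

Apply Proposition 3.1 to each entry in (3.6) and to half of each entry in (3.7). The coordinates are the cubes of side $h=2^{-j}$, and $v=f_1h^d$. The expected numbers of failures are at most

$$CN^{-p}h^{-d(1+p)}\quad\text{and}\quad CN^{-p}h^{-d(1+p)-s\max(1+p,\,2p)},$$

respectively. This proves (3.9) for both classes.

Under (A5), each entry in (3.7) is a martingale for the filtration $\sigma\{X_{t+1},(X_i,Y_i)_{i\le t}\}$, with increments bounded by $2$. On (3.6), its predictable variation is at most $V=CNh_Q^d$. Freedman's (1975) inequality bounds the probability of exceeding $\lambda$ in absolute value, with variation at most $V$, by $2\exp\{-\lambda^2/(2V+4\lambda)\}$. This gives (3.10). □

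The lower bounds use chains with long holding times, in the spirit of Doukhan, Massart and Rio (1994). The monotone coupling in the next proof is known; see Corcoran and Tweedie (2002).

**Lemma 3.3.** *Let $\pi$ be a probability measure and $m\ge1$ a function with $\pi(m>t)\le\delta t^{-p}$ for $t\ge1$, where $\delta\le1/2$. Let $\nu$ be the probability measure proportional to $\pi/m$, so that $\nu\le2\pi/m$. Given independent $\zeta_t\sim\nu$ and uniform variables $U_t$ on $[0,1]$, put*

$$V_t=\zeta_t\ \text{ if }U_t\le m(\zeta_t)/m(V_{t-1}),\qquad V_t=V_{t-1}\ \text{ otherwise}.$$

*Then $\pi$ is invariant, and the stationary chain has $\alpha(k)\le\beta(k)\le C\delta k^{-p}$.*

*Proof.* The measure $\pi(dv)\nu(dv')\min\{1,m(v')/m(v)\}$ is symmetric, so $\pi$ is invariant.

Run two copies from $v$ and $v'$, where $m(v)\ge m(v')$, with the same $(\zeta_t,U_t)$. A proposal rejected by the first copy has $m(\zeta_t)<m(v)$. So the second copy stays in $\{m\le m(v)\}$ until the first accepts, and at that time both accept. At each step the first copy accepts with probability at least $1/m(v)$.

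The coefficient $\beta(k)$ is the mean total variation distance between the $k$-step transition law and $\pi$. Hence

$$\beta(k)\le2\int(1-1/m)^kd\pi\le2\int_0^\infty e^{-y}\,\pi\{m>\max(1,k/y)\}\,dy\le C\delta k^{-p}.\qquad□$$

Suppose a cube $Q$ is assigned a number $n_Q\ge1$, which will be the sample size needed to learn $r$ on $Q$. Put $w_Q=h_Q^s$ for the class $\mathcal P$ with $p<1$, and $w_Q=1$ in all other cases. Put

$$m_Q=n_Qh_Q^{2s+d}/w_Q\ \text{ for }\mathcal P,\qquad m_Q=n_Qh_Q^d\ \text{ for }\mathcal P_{AR}.$$

In every case

$$w_Qh_Q^dm_Q^p=(n_Qh_Q^b)^p.\tag{3.11}$$

Let $n_Q^*=n_Q$ for $\mathcal P$, and $n_Q^*=\max(n_Q,h_Q^{-2s-d})$ for $\mathcal P_{AR}$. Concentric dilations of $Q$ are written $3Q$ and $5Q$.

**Lemma 3.4.** *Let $\mathcal C$ be a family of dyadic cubes with numbers $n_Q\ge1$ and $\vartheta_Q\in(0,1]$ such that*

$$\sum_Q\vartheta_Q1_{3Q}\le M_0\ \text{ on }\mathbb R^d,\qquad\sum_{Q:m_Q>t}w_Qh_Q^d\le M_0t^{-p}\ \text{ for }t\ge1.\tag{3.12}$$

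*Then there is a prior on the class such that, for all $Q\in\mathcal C$, $x\in Q$, $n\ge1$, $\eta>0$ and estimators $T$,*

$$\bar P\big(|T_n(x)-r(x)|\le\eta c_1\vartheta_Qh_Q^s\big)\le\eta+C(h_Q^d+n/n_Q^*)^{1/2}.\tag{3.13}$$

*Here $\bar P$ is the joint law of $\omega$ and the data. The constants $c_1,C$ depend on $\mathcal C$ only through $M_0$.*

*Proof.* Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Put $\varphi_Q(x)=\varphi((x-x_Q)/h_Q)$. Let the $\omega_Q$ be independent and uniform on $[-1,1]$, and set

$$\rho_\omega=c_1\sum_Q\omega_Q\vartheta_Qh_Q^s\varphi_Q .$$

This series and its derivatives of order at most $\ell$ converge uniformly. Those derivatives of $h_Q^s\varphi_Q$ are bounded by $C1_{3Q}$. The derivatives of order $\ell$ have increments at most $C\|x-x'\|^{s-\ell}\{1_{3Q}(x)+1_{3Q}(x')\}$. By (3.12), $\rho_\omega$ satisfies the bounds in (A3) on $\mathbb R^d$ with constant $Cc_1M_0$.

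Below, $c_1$ and $\epsilon$ are small constants. For a given $Q$, write $\omega^0$ for $\omega$ with $\omega_Q$ replaced by zero. We construct processes $P_\omega$ whose samples of size $n$ satisfy

$$\|P_\omega^{(n)}-P_{\omega^0}^{(n)}\|_{TV}\le C(h_Q^d+n/n_Q^*)^{1/2}.\tag{3.14}$$

*The class $\mathcal P$.* Use states $(x,u,y)\in S\times[0,1]\times\{-1,1\}$. Under $\pi_\omega$, let $(x,u)$ be uniform and let $y$ have conditional mean

$$g_\omega(x,u)=c_1\sum_Q\omega_Q\vartheta_Qh_Q^s\varphi_Q(x)\,w_Q^{-1}1\{u\le w_Q\}.$$

For small $c_1$ we have $|g_\omega|\le1/2$. Put

$$m(x,u)=1\vee\sup\{\epsilon m_Q:x\in3Q,\ u\le w_Q\}.$$

By (3.12), $\pi_\omega(m>t)\le3^dM_0\epsilon^pt^{-p}$ for $t\ge1$. Reset $m$ to one on the null set where it is infinite.

Let $(X_t,Y_t)$ be the $(x,y)$ part of the chain of Lemma 3.3. The design is uniform and $r=\rho_\omega$. For small $\epsilon$ the process belongs to $\mathcal P$.

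The sample is a function of $V_0$, $\zeta_1,\dots,\zeta_n$ and $U_1,\dots,U_n$, and this function does not depend on $\omega$. The squared Hellinger distance between $\pi_\omega$ and $\pi_{\omega^0}$ is at most

$$C\int(g_\omega-g_{\omega^0})^2\le Ch_Q^{2s+d}/w_Q\le Ch_Q^d .$$

Between the two proposal laws it is at most

$$C\int(g_\omega-g_{\omega^0})^2/m\le Ch_Q^{2s+d}/(w_Qm_Q)=C/n_Q .$$

Squared Hellinger distance is subadditive over products, so (3.14) follows.

*The class $\mathcal P_{AR}$.* Define

$$\Phi(x)=\big(\mathrm{dist}(x_1,\tfrac12\mathbb Z),x_2,\dots,x_d\big),\qquad\tilde\rho_\omega(x)=\sum_{k\in\mathbb Z}\sum_\pm\rho_\omega(k/2\pm x_1,x_2,\dots,x_d).$$

Only boundedly many terms are nonzero on $S$, and $\tilde\rho_\omega\circ\Phi=\tilde\rho_\omega$. For small $c_1$, we have $|\tilde\rho_\omega|\le1/16$ and $1/2+\tilde\rho_\omega$ satisfies (A3).

Let $V_t$ be the chain of Lemma 3.3 with $\pi$ uniform on $(0,1/4)\times[0,1)^{d-1}$ and

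$$m(v)=1\vee\sup\{\epsilon m_Q:v\in\Phi(3Q)\},$$

again reset on a null set. The lemma applies because $\pi(\Phi(3Q))\le4\cdot3^dh_Q^d$.

Given the whole chain, choose the $X_t$ independently as follows. Keep the last $d-1$ coordinates of $V_t$. Replace its first coordinate $v$ by

$$v,\quad\tfrac12-v,\quad\tfrac12+v,\quad1-v\qquad\text{with probabilities}\qquad\tfrac14-a_t,\quad\tfrac14,\quad\tfrac14,\quad\tfrac14+a_t,$$

where $a_t=\tilde\rho_\omega(V_{t-1})/(1-2v)$, so that $|a_t|\le1/8$.

Since $V_t=\Phi(X_t)$, the sequence $\{X_t\}$ is a stationary Markov chain. Its density lies in $[1/2,3/2]$. Let $Y_t$ be the first coordinate of $X_{t+1}$. Then (A5) holds with $r=1/2+\tilde\rho_\omega$. For $k\ge3$, the $\beta$-coefficient of the pairs at lag $k$ is at most that of $\{V_t\}$ at lag $k-2$. For $k\le2$ we have $Ak^{-p}\ge1$. So (A4) holds for small $\epsilon$.

The law of $\{V_t\}$ does not depend on $\omega$. The samples under $\omega$ and $\omega^0$ can be coupled to agree unless one of $V_0,\dots,V_n$ lies in $\Phi(3Q)$. This requires $V_0$ or a proposal to lie there, so

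$$P\{V_t\in\Phi(3Q)\text{ for some }0\le t\le n\}\le Ch_Q^d(1+n/m_Q)=C(h_Q^d+n/n_Q).\tag{3.15}$$

Conditioning on $\{V_t\}$ also bounds the squared Hellinger distance between the samples by

$$C\sum_{t=0}^n\mathbb E(\tilde\rho_\omega-\tilde\rho_{\omega^0})^2(V_t)\le Cnh_Q^{2s+d}.$$

These two bounds give (3.14).

*Conclusion.* In both constructions, for $x\in Q$, we have $r_\omega(x)=r_{\omega^0}(x)+a\omega_Q$ with a nonrandom $a\ge c_1\vartheta_Qh_Q^s$. If the data are drawn from $P_{\omega^0}$, then $T_n(x)-r_{\omega^0}(x)$ is independent of the uniform variable $\omega_Q$. The event in (3.13) then has probability at most $\eta$. Adding (3.14) proves the lemma. □

**Proof of Theorem 2.1.** First let $p\ne1$. Fix $D$ and $0<\theta<\gamma(D)/s$. Then $\theta(b-D/p)<1$ and $\theta(2s+d)<1$. By (3.9),

$$\mathbb E\sum_J\sum_{j\le\theta J}2^{-jD}\mathcal N_{J,j}\le C\sum_J(J+1)2^{-Jp\{1-\theta(b-D/p)\}}<\infty .$$

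Consider the points that lie in a bad cube of level at most $\theta J$ for infinitely many $J$. Every tail of the series provides a cover of this set. Almost surely, therefore, it has zero $D$-dimensional Hausdorff measure, and it is empty if $D=0$.

By (3.10) and the Borel–Cantelli lemma, noisy cubes of level at most $\theta J$ occur for only finitely many $J$. Outside the exceptional set, (3.8) now gives $e_{\hat r}(x)\ge s\theta$.

Let $\theta$ increase to $\gamma(D)/s$ along a sequence. This proves the assertion simultaneously for all rational $D$. Monotonicity of $\gamma$ extends it to all $D$.

For $p=1$, apply the result along a sequence of exponents increasing to one. The estimator does not depend on $p$, and $\gamma(D)$ is continuous in $p$. □

**Proof of Theorem 2.2.** *Necessity.* Let $\Gamma$ be unavoidable. Theorem 2.1 gives $\Gamma\ge\gamma(0)$. Suppose that $\{\Gamma<\gamma(D)\}$ has dimension greater than $D$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a probability measure that vanishes on every set of dimension at most $D$. By Fubini's theorem, almost surely $e_{\hat r}\le\Gamma<\gamma(D)$ on a set of full measure. This contradicts Theorem 2.1.

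*Sufficiency.* We use a sparse random series of bumps, an idea familiar from the lacunary wavelet series of Jaffard (2000). Assume (2.1). Put $E_D=\{\Gamma<\gamma(D)\}$ for rational $D\in[0,d)$, and $E_d=S$. Since $\gamma$ is continuous and nondecreasing and $\Gamma\ge\gamma(0)$,

$$\inf\{\gamma(D):x\in E_D\}\le\Gamma(x).$$

It is therefore enough to find one prior under which $e_T(x)\le\gamma(D)$ almost surely whenever $x\in E_D$.

Enumerate the rational pairs $(D_k,D_k')$, $k\ge1$, with $0\le D_k\le d$ and $D_k<D_k'<d(1+p)$. For each $k,l\ge1$, cover $E_{D_k}$ by a family $\mathcal C_{k,l}$ of dyadic cubes of side at most $2^{-l}$ such that

$$\sum_{Q\in\mathcal C_{k,l}}h_Q^{D_k'}\le2^{-k-l}.$$

Let $\mathcal C$ be the union of these families. For $Q\in\mathcal C$ of level $j$, put

$$\vartheta_Q=(1+j)^{-2},\qquad n_Q=\sup\{h_Q^{-(b-D_k'/p)}:Q\in\mathcal C_{k,l}\text{ for some }l\}.$$

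Then $1\le n_Q\le h_Q^{-b}$. By (3.11), $\sum_Qw_Qh_Q^dm_Q^p\le1$. So (3.12) holds with $M_0=2\cdot3^d$. Take the prior of Lemma 3.4.

Fix $k$ and $x\in E_{D_k}$, and choose $Q_l\in\mathcal C_{k,l}$ containing $x$, of level $j_l$. Let $b_k=b-D_k'/p$ for $\mathcal P$, and $b_k=\max(2s+d,\,b-D_k'/p)$ for $\mathcal P_{AR}$. Then $b_k>0$ and $n_{Q_l}^*\ge2^{j_lb_k}$. Apply (3.13) with $n_l=\lceil2^{j_lb_k}/(1+j_l)\rceil$ and $\eta=1/(1+j_l)$. This gives

$$\bar P\big\{|T_{n_l}(x)-r(x)|\le c_1(1+j_l)^{-3}2^{-j_ls}\big\}\to0 .$$

By Fatou's lemma, the opposite inequality holds infinitely often almost surely. Hence $e_T(x)\le s/b_k$. Letting $D_k'$ decrease to a fixed $D_k=D$ gives $e_T(x)\le\gamma(D)$.

*The last assertion.* For rational $D\in[0,d]$, choose a Borel set $F_D\subset S$ of positive finite $D$-dimensional Hausdorff measure, with $F_d=S$. The function $\Gamma(x)=\inf\{\gamma(D):x\in F_D\}$ satisfies (2.1), so it is unavoidable. By Fubini's theorem there is an $\omega$ such that, $P_\omega$-almost surely, $e_T\le\gamma(D)$ on almost all of $F_D$ for every rational $D$. Monotonicity gives the assertion for all $D$. □

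**Proof of Theorem 2.3.** *Upper bound.* Put $k_j=(2^{jb}/n)^p$, and let $j_0$ be the first level with $k_j\ge1$. Take $J=\lceil\log_2n\rceil$. By (3.9), the probability of a bad cube at a level below $j_0-M$ is at most $C2^{-Mpb}$. Fix $M$ so that this is at most $\eta/2$. For the class $\mathcal P$, (3.8) already gives the bound in the supremum norm.

Splitting a collection of cubes into groups shows that $\mu_j(y')\le(1+2y'/y)\mu_j(y)$ for $y\ge1$. Hence

$$\mathbb E\mu_j(\mathcal N_{J,j})\le C\mu_j(k_j)\quad\text{for }j\ge j_0.$$

For $j_0-M\le j<j_0$, we have $\mathbb E\mu_j(\mathcal N_{J,j})\le C\mu_j(1)\le C2^{Md}\mu_{j_0}(1)$. Therefore

$$\mathbb E\sum_{j\ge(j_0-M)_+}2^{-jsq}\mu_j(\mathcal N_{J,j})\le C\Psi_n^q,$$

where $C$ now depends on $M$. By (3.10),

$$\mathbb E\sum_{Q\text{ noisy}}h_Q^{sq}\mu(Q)\le C\sum_j2^{-jsq}\exp(-cn2^{-j(2s+d)})\le Cn^{-sq/(2s+d)}.$$

The upper bound follows from (3.8) and Markov's inequality.

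*Lower bound.* Let $n'=2^{ib}n$, where the integer $i$ will be a large constant. Choosing the heaviest descendant of each cube gives $\mu_{j+i}(y)\ge2^{-id}\mu_j(y)$. Hence $\Psi_{n'}^q\ge2^{-i(sq+d)}\Psi_n^q$.

Let $\mathcal C_j$ consist of the $\min\{2^{jd},\lfloor(2^{jb}/n')^p\rfloor\}$ cubes of level $j$ with the largest mass. Let $G_j$ be their union and $G_j'$ the union of their dilations $5Q$. By maximality, $\mu(G_j')\le5^d\mu(G_j)$.

Discard a cube of $\mathcal C_j$ if it lies in $G_l'$ for some $l\le j-M'$. The sum of $h_Q^{sq}\mu(Q)$ over the discarded cubes is at most

$$\sum_l\mu(G_l')\sum_{j\ge l+M'}2^{-jsq}\le C2^{-M'sq}\Psi_{n'}^q .$$

Fix $M'$, independently of $i$, so that the remaining family $\mathcal C$ has

$$\Lambda:=\sum_{Q\in\mathcal C}h_Q^{sq}\mu(Q)\ge\Psi_{n'}^q/2 .$$

If the levels of two remaining cubes differ by at least $M'$, their triples are disjoint. Hence $\sum_{\mathcal C}1_{3Q}\le3^dM'$.

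Put $\vartheta_Q=1$ and $n_Q=n'$. Then $m_Q=m_j$ depends only on the level and decreases geometrically. By (3.11), the cubes of level $j$ contribute at most $m_j^{-p}$ to $\sum w_Qh_Q^d$. So (3.12) holds with $M_0$ independent of $i$, $n$ and $\mu$.

All these cubes have $h_Q\le2^{-i}$ and $n/n_Q^*\le2^{-ib}$. Take $\eta=1/8$ in (3.13), and fix $i$ so that its right side is at most $1/4$. Then

$$\Lambda'=\sum_{Q\in\mathcal C}h_Q^{sq}\,\mu\{x\in Q:|T_n(x)-r(x)|\le c_1h_Q^s/8\}$$

has mean at most $\Lambda/4$. With probability at least $1/2$ we have $\Lambda'\le\Lambda/2$. Each point lies in at most $M'$ cubes of $\mathcal C$, so on that event

$$\|T_n-r\|_{L_q(\mu)}^q\ge(c_1/8)^q\Lambda/(2M')\ge c\Psi_n^q .$$

It remains to account for the term $n^{-s/(2s+d)}$. For $\mathcal P$, the first level with $k_j\ge2^{jd}$ shows that

$$\Psi_n\ge cn^{-s/(\kappa s+d)}\ge cn^{-s/(2s+d)}.$$

For $\mathcal P_{AR}$, repeat the argument with $\mathcal C$ consisting of all cubes of one level $j$ and $n_Q=\vartheta_Q=1$. Choose $j$ so that $2^{j(2s+d)}$ is of the order of a large constant times $n$.

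Finally, a point mass has $\Psi_n\asymp n^{-s/b}$, which gives the lower bound in the supremum norm. □

**Proof of Corollary 2.1.** The first condition is equivalent to $\theta d(1+1/p)<1$. By decreasing $p$ slightly we may assume $p\ne1$. Choose $\theta'>\theta$ that still satisfies this inequality, and fix $0<\eta<f_0/4$.

For $N=2^J$, consider the cubes of side $h'=2^{-\lfloor\theta'J\rfloor}$. Apply Proposition 3.1 to $1_Q(X_t)$ and to $1_Q(X_t)\varepsilon_t/2$, with $\lambda=\eta Nh'^d$. The resulting bound $C_\eta(Nh'^{d(1+1/p)})^{-p}$ is summable in $J$. So almost surely, for large $J$ and $N/2<n\le N$, every such cube contains between $cnh'^d$ and $Cnh'^d$ observations, and

$$\Big|\sum_{t=1}^n1_Q(X_t)\varepsilon_t\Big|\le4\eta nh'^d.$$

Let $h=n^{-\theta}$. Since $h'/h\to0$, the function $K((x-\cdot)/h)$ varies by $o(1)$ on each cube, uniformly in $x$. It follows that, uniformly on $S$,

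$$\sum_{t=1}^nK\Big(\frac{x-X_t}h\Big)\ge cnh^d,\qquad\Big|\sum_{t=1}^nK\Big(\frac{x-X_t}h\Big)\varepsilon_t\Big|\le\{C\eta+o(1)\}nh^d .$$

Since $r$ is uniformly continuous and $\eta$ is arbitrary, consistency follows.

Under the second condition, choose $b'$ with $1/\theta<b'<d(1+1/p)$. Apply Lemma 3.4 for $\mathcal P_{AR}$ to the cubes containing a fixed point $x$, with $n_Q=h_Q^{-b'}$ and $\vartheta_Q=(1+j)^{-2}$ at level $j$. The quantities in (3.11) are summable, so (3.12) holds. The kernel window at $x$ lies in $3Q$ for such a cube with $h_Q\asymp n^{-\theta}$. By (3.15), the window contains an observation with probability at most $C(n^{-\theta d}+n^{1-\theta b'})$, which tends to zero. □
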